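\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\kb}[1]{\langle #1\rangle}
\newcommand{\Preds}{\mathsf{Preds}}
\newcommand{\cd}{\mathsf{cd}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\Hub}{\mathit{Hub}}
\newcommand{\Col}{\mathit{Col}}
\newcommand{\Off}{\mathit{Off}}
\newcommand{\Pick}{\mathit{Pick}}

\title{Bounded Treewidth Sets of Existential Rules\\ Have No Atomic-Head Normal Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

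\begin{document}
\maketitle

\begin{abstract}
Query entailment under existential rules is decidable when the rules admit finite universal models, first-order rewritings, or universal models of finite treewidth. It is known that rule heads can be made atomic without losing either of the first two properties. We prove that this fails for the third. We give a bounded treewidth set, whose only non-atomic head has two atoms, such that no atomic-head rule set with the same entailments over the original predicates is a bounded treewidth set. Arbitrary auxiliary predicates are allowed, and the translation need not be computable. We also classify the constant-free heads without repeated predicates that can always be decomposed while preserving bounded treewidth. The classification covers all such heads for universal-conservative extensions, and the chordal ones for arbitrary normalisations. Finally, we show that the obstruction is due to universality: every rule set has an atomic-head conservative extension to which each of its models of finite treewidth extends with finite treewidth.
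\end{abstract}

\section{Introduction}

Existential rules extend Datalog with existential quantifiers in rule heads. The central reasoning task is to decide whether a knowledge base (KB), made of rules and facts, entails a Boolean conjunctive query (BCQ). This task is undecidable, and three semantic properties of rule sets are the classical sources of decidability \cite{BLMS11}: every KB has a finite universal model, every query has a first-order rewriting, or every KB has a universal model of finite treewidth. Rule sets with the last property are called \emph{bounded treewidth sets} (BTS). They include the guarded family \cite{CGK13} and all rule sets on which some variant of the chase always terminates.

Many proofs and algorithms assume that each rule head is a single atom. The usual justification is to produce one atom over all the variables of the head, with a fresh predicate, and to unpack it with Datalog rules. Carral, Larroque, Mugnier and Thomazo \cite{CLMT22} asked which of the properties behind decidability survive such a normalisation. They showed that the usual translation can destroy finite universal models. They repaired it with a rule leading back from the head to the fresh atom, and the resulting \emph{two-way atomic decomposition} preserves both finite universal models and first-order rewritability.

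Their study does not cover BTS. For guarded rules the usual translation is harmless \cite{CGK13}, but consider
\begin{equation}\label{eq:star}
A(x)\wedge A(y)\to\exists z.\,L(x,z)\wedge R(y,z).
\end{equation}
This rule holds in an infinite star whose leaves satisfy $A$. Both translations require an atom $X(x,y,z)$ for every two leaves, and so turn the leaves into a clique. One may hope for a better translation, which would replace $x$ and $y$ by representatives before combining them, and would add backward rules so that these representatives can be merged. We show that no translation preserves BTS.

The negative results on atomic heads that we know of either restrict the signature or concern one algorithm. Over binary signatures, first-order rewritable sets of atomic-head rules have universal models of finite cliquewidth, and sets with larger heads may not \cite{FLOR23}. This difference depends on forbidding predicates of higher arity. Carral et al.\ \cite{CLMT22} use a complexity gap, later widened in \cite{CGLT25}, to exclude computable normalisations that preserve both termination and non-termination of the restricted chase. The obstruction in the present paper is a property of models, and it holds for any arity and without any computability assumption.

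\paragraph{Contributions.}
Our main result is Theorem~\ref{thm:main}. There is a BTS, consisting of rule~\eqref{eq:star} and atomic-head rules, none of whose atomic-head normalisations is a BTS. In fact, for every such normalisation there is a factbase on which all universal models contain an infinite complete bipartite graph. The same holds for the finitely universal models used by Baget, Mugnier and Rudolph \cite{BMR23} to extend the scope of the treewidth argument.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Property to preserve & Tame & Hole, no free path & Free path\\\hline
BTS, by any normalisation & yes & open & no\\\hline
BTS, by a universal-conservative extension & yes & no & no\\\hline
Models of finite treewidth & yes & yes & yes\\\hline
\end{tabular}
\caption{Can a head always be replaced by atomic heads? The columns refer to Definition~\ref{def:tame}. The negative entries hold for each constant-free head of that kind without repeated predicates.}
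\label{tab}
\end{table}

Two new procedures delimit this result, as shown in Table~\ref{tab}. The \emph{clique decomposition} (Section~\ref{sec:clique}) applies to heads that avoid two patterns, which we call free paths and holes. It leaves the Gaifman graph of a universal model unchanged. The \emph{colour decomposition} (Section~\ref{sec:colour}) applies to all rules. Every model of finite treewidth extends to a model of the decomposed rules that has finite treewidth, although it need not be universal. Section~\ref{sec:no} proves the negative entries of the table.

Proofs that are only sketched in the main text are given in full in the appendix.

\section{Preliminaries}

\paragraph{First-Order Logic.}
We work in the setting of \cite{CLMT22}. A \emph{term} is a constant or a variable. A \emph{rule} has the form $B\to\exists\vec z.\,H$, where the \emph{body} $B$ and the \emph{head} $H$ are finite non-empty sets of atoms, read as conjunctions. The \emph{existential variables} $\vec z$ are the variables of $H$ that do not occur in $B$, and the other variables of $H$ form the \emph{frontier}. A rule is \emph{Datalog} if $\vec z$ is empty, and \emph{atomic-head} if $|H|=1$. Rule sets are finite, and $\Preds(\R)$ is the set of predicates of $\R$. \emph{Factbases} and \emph{BCQs} are finite atom sets whose variables are existentially quantified. Both may contain constants. An atom set without variables is \emph{ground}.

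A \emph{homomorphism} from an atom set $I$ to an atom set $J$ is a map $h$ on terms that fixes constants and satisfies $h(I)\subseteq J$. A possibly infinite atom set $M$ is a model of a rule if every homomorphism from the body to $M$ extends to the head. It is a model of a KB $\kb{\R,F}$ if it is a model of all rules in $\R$ and $F$ has a homomorphism to $M$. Such a model is \emph{universal} if it has a homomorphism to every model of the KB. It is \emph{finitely universal} if each of its finite subsets, read as a BCQ, is entailed by the KB. Universal models are finitely universal.

\paragraph{The Chase.}
To \emph{apply} a rule with a homomorphism $\pi$ from its body, one adds $\pi(H)$, with the existential variables replaced by new variables called \emph{nulls}. A \emph{derivation} from $\kb{\R,F}$ is a sequence of rule applications starting from $F$, and its \emph{result} consists of $F$ and all added atoms. A derivation is \emph{restricted} if a rule is only applied when $\pi$ does not already extend to its head. A restricted derivation is \emph{fair} if every homomorphism from a body eventually extends to the head. It is \emph{Datalog-first} if other rules are only applied when all Datalog rules are satisfied.

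We use the following standard facts \cite{DNR08,CLMT22}. Every KB has a fair Datalog-first restricted derivation. The result of a fair restricted derivation is a universal model. A KB entails a BCQ iff the BCQ has a homomorphism to the result of a finite derivation.

\paragraph{Bounded Treewidth Sets.}
In the \emph{Gaifman graph} of an atom set, two distinct terms are adjacent if they occur in a common atom. A \emph{tree decomposition} assigns a set of terms, called a \emph{bag}, to each node of a tree. The terms of each atom must lie in one bag, and the nodes whose bags contain a given term must be connected. The \emph{width} is the supremum of the bag sizes minus one, and the \emph{treewidth} is the least width of a tree decomposition. We call an atom set \emph{dense} if it has two disjoint infinite sets of terms such that every term of the first is adjacent to every term of the second. Dense atom sets have infinite treewidth. We define BTS through universal models, as in \cite{FLOR23,OT26}.

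\begin{definition}
A rule set $\R$ is a \emph{bounded treewidth set} if, for every factbase $F$, the KB $\kb{\R,F}$ has a universal model of finite treewidth.
\end{definition}

\paragraph{Normalisation Procedures.}
The following notions are those used in \cite{CLMT22}.

\begin{definition}
Let $\R$ and $\R'$ be rule sets, and let $\Sigma=\Preds(\R)$. Below, restricting means keeping the atoms over $\Sigma$, and extending means adding atoms over other predicates. The set $\R'$ is:
\begin{itemize}
\item a \emph{normalisation} of $\R$ if $\kb{\R,F}\models Q$ iff $\kb{\R',F}\models Q$, for all factbases $F$ and BCQs $Q$ over $\Sigma$;
\item a \emph{conservative extension} of $\R$ if every model of $\R'$ restricts to a model of $\R$, and every model of $\R$ over $\Sigma$ extends to a model of $\R'$ with the same terms;
\item a \emph{universal-conservative extension} of $\R$ if, for every $F$ over $\Sigma$, every universal model of $\kb{\R',F}$ restricts to a universal model of $\kb{\R,F}$, and every universal model of $\kb{\R,F}$ extends to a universal model of $\kb{\R',F}$ with the same terms.
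\end{itemize}
\end{definition}

Extensions of both kinds are normalisations.

\section{Clique Decomposition}\label{sec:clique}

The two-way atomic decomposition may raise treewidth because its fresh atom joins variables that are not adjacent in the head. For some heads, this atom can be replaced by several smaller ones that create no new adjacency. The \emph{graph of a head} is its Gaifman graph restricted to variables. A graph is \emph{chordal} if it has no induced cycle of length at least four.

\begin{definition}\label{def:tame}
A \emph{free path} of a head is a path $x,z_1,\dots,z_m,y$ in its graph, where $x$ and $y$ are distinct non-adjacent frontier variables and all $z_i$ are existential. A \emph{hole} is an induced cycle of length at least four that contains an existential variable. A head, or a rule with that head, is \emph{tame} if it has no free path and no hole.
\end{definition}

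Free paths come from the work of Bagan, Durand and Grandjean \cite{BDG07} on enumerating query answers, where their absence characterises the free-connex queries among the acyclic ones.

\begin{example}
Atomic heads are tame, and so is $A(x)\to\exists z,u.\,P(x,z)\wedge Q(z,u)$. Rule~\eqref{eq:star} has the free path $x,z,y$. It becomes tame if an atom $E(x,y)$ is added to its head.
\end{example}

\begin{lemma}\label{lem:pieces}
A tame rule is equivalent to a set of rules, computable in polynomial time, in each of which the graph of the head is chordal and the frontier is a clique of that graph.
\end{lemma}

\begin{proof}
Split the head $H$ into \emph{pieces}, that is, maximal sets of atoms connected through shared existential variables. Two distinct frontier variables of a piece $P$ are adjacent in $H$, since otherwise $P$ would contain a free path. For each such pair, add to $P$ an atom of $H$ that contains both, with its other variables renamed to fresh existential variables. Call the result $P^+$. The rules with the original body and the heads $P^+$ follow from the original rule. Together they entail it, because different pieces share no existential variable.

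The frontier of $P^+$ is a clique. An induced cycle of length at least four in its graph avoids the fresh variables, whose neighbourhoods are cliques, and it is not contained in the frontier. It would therefore be a hole of $H$.
\end{proof}

\begin{definition}
Let $B\to\exists\vec z.\,H$ be a rule produced by Lemma~\ref{lem:pieces}. For each maximal clique $c$ of the graph of $H$, viewed as a list of variables, take a fresh predicate $X_c$. Let $c_0$ be a maximal clique that contains the frontier. The \emph{clique decomposition} of the rule consists of
\begin{align}
B&\to\exists(c_0\cap\vec z).\,X_{c_0}(c_0) \label{cd1}\\
X_c(c)&\to\exists(c'\setminus c).\,X_{c'}(c') \label{cd2}\\
X_c(c)&\to\alpha \label{cd3}\\
H&\to X_c(c) \label{cd4}
\end{align}
for all maximal cliques $c,c'$ and all $\alpha\in H$ whose variables lie in $c$. For a set $\R$ of tame rules, $\cd(\R)$ is obtained by applying Lemma~\ref{lem:pieces} and then decomposing each rule.
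\end{definition}

If the graph of $H$ is a clique, this is essentially the two-way atomic decomposition, from which rule~\eqref{cd4} is borrowed. The maximal cliques of a chordal graph can be listed in polynomial time, so $\cd(\R)$ is computable in polynomial time.

\begin{theorem}\label{thm:cd}
Let $\R$ be a set of tame rules. Then $\cd(\R)$ is a universal-conservative extension of $\R$, and universal models extend without any change to their Gaifman graph. If $\R$ is a BTS, so is $\cd(\R)$.
\end{theorem}

\begin{proof}
We first show that $\cd(\R)$ is equivalent to $\R$ together with the definitions $X_c(c)\leftrightarrow\exists\vec u.\,H$, where $\vec u$ lists the variables of $H$ outside $c$. Rules \eqref{cd1}--\eqref{cd4} clearly follow from these formulas. Conversely, the maximal cliques of a chordal graph are the bags of a tree decomposition \cite{Gav74}. Root it at $c$. Given an atom $X_c(\vec t)$ in a model of $\cd(\R)$, use \eqref{cd2} from each bag to its children. Since the bags containing a variable are connected, this assigns one term to each variable of $H$. By \eqref{cd3}, the assignment satisfies $H$. With \eqref{cd4} we obtain the definitions, and with \eqref{cd1} the original rule.

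For a model $U$ of $\R$ without fresh predicates, let $U^+$ be its extension according to the definitions. Two distinct terms of an added atom are images of adjacent variables under a homomorphism from $H$ to $U$. Hence $U$ and $U^+$ have the same Gaifman graph.

Now let $F$ be any factbase. Obtain $F^\circ$ by replacing each atom $X_c(\vec t)$ with a copy of $H$ in which $c$ is replaced by $\vec t$ and the other variables are fresh. Let $U$ be a universal model of $\kb{\R,F^\circ}$. Then $U^+$ is a model of $\kb{\cd(\R),F}$. Any model $M$ of this KB is a model of $\kb{\R,F^\circ}$, and by \eqref{cd4} a homomorphism from $U$ to $M$ is also one from $U^+$. So $U^+$ is universal. This proves that BTS is preserved. It also proves that universal models extend, since $F^\circ=F$ when $F$ is over $\Preds(\R)$.

Finally, for such an $F$, a universal model of $\kb{\cd(\R),F}$ maps to $U^+$ for every model $U$ of $\kb{\R,F}$ over $\Preds(\R)$. Its restriction is therefore universal.
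\end{proof}

\section{Colour Decomposition}\label{sec:colour}

We now turn to arbitrary rules, with a weaker goal. A model of finite treewidth should extend to a model of finite treewidth, but the extension need not be universal. The star in the introduction shows that terms matched by the body cannot simply be placed in a common atom. Instead, each term first receives a colour. Knowing all the colours, it then offers candidates for the existential variables. Finally, one candidate is picked for each of these variables.

\begin{definition}
Consider a rule $B\to\exists z_1,\dots,z_m.\,H$ whose body variables are $x_1,\dots,x_n$. With fresh predicates and variables, and with $\vec c=c_1,\dots,c_n$, let
\[
\Gamma_j=\Col_j(x_j,c_j),\qquad
\Omega_j=\Off_j(\vec c,x_j,v_{j1},\dots,v_{jm}),\qquad
\Pi_i=\Pick_i(\vec c,v_{1i},\dots,v_{ni},z_i).
\]
Write $\Gamma$, $\Omega$ and $\Pi$ for the conjunctions of these atoms over all $j\le n$ or $i\le m$. The \emph{colour decomposition} of the rule consists of
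\begin{align}
B&\to\exists c_j.\,\Gamma_j \label{col1}\\
B\wedge\Gamma&\to\exists v_{j1},\dots,v_{jm}.\,\Omega_j \label{col2}\\
B\wedge\Gamma\wedge\Omega&\to\exists z_i.\,\Pi_i \label{col3}\\
B\wedge\Gamma\wedge\Omega\wedge\Pi&\to\alpha \label{col4}
\end{align}
for all $j\le n$, $i\le m$ and $\alpha\in H$. The set $\col(\R)$ is the union of the colour decompositions of the rules in $\R$.
\end{definition}

A \emph{match} is the tuple $\vec s$ of images of $x_1,\dots,x_n$ under a homomorphism from $B$. A \emph{witness} for it is a tuple of values for $z_1,\dots,z_m$ that extends this homomorphism to $H$.

\begin{proposition}\label{prop:col}
The set $\col(\R)$ is a conservative extension of $\R$.
\end{proposition}

\begin{proof}
Using \eqref{col1}--\eqref{col4} in order shows that $\col(\R)$ entails $\R$. Conversely, in a model of $\R$, choose a witness $\vec r$ for each match $\vec s$. Add $\Col_j(s_j,s_j)$, $\Off_j(\vec s,s_j,\vec r)$ and $\Pick_i(\vec s,r_i,\dots,r_i,r_i)$. Each match then extends in exactly one way to $\Gamma$, then to $\Omega$, and then to $\Pi$. This extension maps $\vec z$ to $\vec r$, so all four kinds of rules hold.
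\end{proof}

In this proof every term is its own colour. On a model of finite treewidth, finitely many colours suffice. Once they are known, each existential variable depends on a single body variable.

\begin{lemma}\label{lem:skolem}
Let $U$ be a model of finite treewidth of a rule as above, with $n\ge1$. There are a colouring $\chi$ of the terms of $U$ with finitely many colours, and a finite set $\F$ of unary functions on these terms, such that:
\begin{enumerate}
\item $U$ has a tree decomposition of finite width in which each set $\{t\}\cup\{f(t)\mid f\in\F\}$ lies in a bag;
\item for each $n$-tuple $\tau$ of colours there are $f_1,\dots,f_m\in\F$ and $j_1,\dots,j_m\le n$ such that $(f_1(s_{j_1}),\dots,f_m(s_{j_m}))$ is a witness for every match $\vec s$ with $\chi(\vec s)=\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}[Sketch]
A witness can be reached from each match by a bounded number of steps within bags, which gives $\F$. Whether a given choice of functions yields a witness depends on properties of single terms and on equations $f(s_i)=f'(s_j)$. We cover the matches by finitely many sets, each defined by conditions on single coordinates and each containing a match whose equations hold throughout the set. The choice that works for this match works for the whole set. See Appendix~\ref{app:colour}.
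\end{proof}

\begin{theorem}\label{thm:col}
For every rule set $\R$, each model of $\R$ over $\Preds(\R)$ that has finite treewidth extends to a model of $\col(\R)$ of finite treewidth. The extension uses finitely many new terms.
\end{theorem}

\begin{proof}
Different rules have different fresh predicates, so we may treat them one after another. If $n=0$, the proof of Proposition~\ref{prop:col} adds only unary atoms. Otherwise, apply Lemma~\ref{lem:skolem}, and regard the colours and a symbol $\bot$ as new terms. For each old term $t$ and each tuple $\tau$ of colours, with its functions $f_i$ and indices $j_i$, add:
\begin{itemize}
\item $\Col_j(t,\chi(t))$ for each $j$;
\item $\Off_j(\tau,t,r_1,\dots,r_m)$ for each $j$, where $r_i=f_i(t)$ if $j=j_i$, and $r_i=\bot$ otherwise;
\item $\Pick_i(\tau,u_1,\dots,u_n,t)$ for each $i$, where $u_j=t$ if $j=j_i$, and $u_j=\bot$ otherwise.
\end{itemize}
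Again, each match $\vec s$ extends in exactly one way to $\Gamma$, $\Omega$ and $\Pi$. The extension maps $z_i$ to $f_i(s_{j_i})$, so \eqref{col1}--\eqref{col4} hold. Adding the new terms to all bags of the decomposition in Lemma~\ref{lem:skolem} gives a tree decomposition of finite width.
\end{proof}

Thus, for factbases and queries over the original predicates, the colour decomposition preserves the existence of countermodels of finite treewidth, which is the decidability criterion of Feller et al.\ \cite{FLOR25}. For a BTS these countermodels cannot always be chosen finite \cite{OT26}.

\section{No Normalisation for Bounded Treewidth Sets}\label{sec:no}

We show that Theorem~\ref{thm:col} has no counterpart for universal models. The lower bound applies to a larger class than atomic-head rules. Call a rule \emph{frontier-clique} if any two of its frontier variables occur together in some atom of its body or head. All atomic-head rules are frontier-clique. So are all rules with a body atom that contains the frontier, whatever their head.

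A \emph{shape} is a constant-free head whose atoms have pairwise distinct predicates, together with the division of its variables into frontier and existential ones. Fix a shape $H[x,y,\vec w,\vec z]$ with a free path $x,z_1,\dots,z_m,y$. Here $\vec w$ lists the other frontier variables and $\vec z$ lists all existential variables. The reader may keep in mind the head $L(x,z_1)\wedge R(y,z_1)$ of rule~\eqref{eq:star}, for which $\vec w$ is empty. We write $\bar v$ for a tuple $v,\dots,v$. Since no atom of $H$ contains both $x$ and $y$,
\begin{equation}\label{eq:split}
H[s,t,\vec w,\bar v]\subseteq H[s,s,\vec w,\bar v]\cup H[t,t,\vec w,\bar v].
\end{equation}

\begin{definition}
The set $\R_H$ consists of the following rules. The named predicates do not occur in $H$, and $\Hub(\vec w)$ is the conjunction of all $\Hub(w)$ with $w\in\vec w$. The Datalog rules \eqref{r3}, \eqref{r6} and \eqref{r9} stand for one rule per head atom, so only \eqref{r1} has a non-atomic head.
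\begin{align}
A(x)\wedge A(y)\wedge\Hub(\vec w)&\to\exists\vec z.\,H[x,y,\vec w,\vec z] \label{r1}\\
H[x,x,\vec w,\vec z]&\to\exists x'.\,N(x,z_1,x') \label{r2}\\
N(x,v,x')&\to A(x')\wedge K(x,x') \label{r3}\\
K(x,x')\wedge K(x',x'')&\to K(x,x'') \label{r4}\\
A(x)&\to N(x,x,x) \label{r5}\\
N(x,v,x')\wedge\Hub(\vec w)&\to H[x,x,\vec w,\bar v] \label{r6}\\[1ex]
S(g,g')&\to\exists g''.\,S(g',g'') \label{r7}\\
S(g,g')\wedge C(u,u')&\to\exists x.\,O(g,u,x) \label{r8}\\
O(g,u,x)\wedge O(g,u',x')\wedge C(u,u')&\to E(x,x')\wedge K(x,x') \label{r9}\\
E(x,x')\wedge K(x',x)\wedge\Hub(v)&\to N(x,v,x') \label{r10}
\end{align}
\end{definition}

Read $N(x,v,x')$ as an edge from $x$ to $x'$ with label $v$. By \eqref{r2} and \eqref{r3}, each witness for a pair $(x,x)$ labels an edge to another $A$-term, where the process starts again. By \eqref{r4}, such a walk must eventually close a cycle unless the model is dense. The rules provide two ways to close it. Rules \eqref{r5} and \eqref{r6} give each $A$-term a private witness, which labels a loop. Rules \eqref{r7}--\eqref{r10} make infinitely many copies of a $C$-cycle of the factbase. All terms in these copies share a witness, the hub, but the cycles that it labels can be arbitrarily long.

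\begin{proposition}\label{prop:upper}
For every factbase $F$, the result of every fair Datalog-first restricted derivation from $\kb{\R_H,F}$ has finite treewidth. Hence $\R_H$ is a BTS.
\end{proposition}

\begin{proof}[Sketch]
Because of the private witnesses, rule \eqref{r1} is never applied with $x=y$. As a consequence, rule \eqref{r2} is applied only finitely often. The copies created along the generated $S$-paths have bounded size, and the hub prevents \eqref{r1} from being applied to two of their terms. After removing finitely many terms, what remains is a forest of blocks of bounded size. See Appendix~\ref{app:no}.
\end{proof}

We will see that a normalisation must be able to close its own derivations into a cycle, whose length cannot depend on the $C$-cycle. When the $C$-cycle is longer, these derivations must use private witnesses. Lemma~\ref{lem:merge} below shows that frontier-clique rules cannot do so in infinitely many copies without making the model dense.

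Given a rule set $\R'$, a \emph{morphism} is defined like a homomorphism, except that it only has to fix the constants that occur in $\R'$. All constants that we name are chosen outside $\R'$.

\begin{lemma}\label{lem:transfer}
Let $M$ be a model of $\R'$.
\begin{enumerate}
\item If $F$ is ground and $\kb{\R',F}\models Q$, then every morphism from $F$ to $M$ extends to a morphism from $F\cup Q$ to $M$.
\item If $\R'$ is a normalisation of a constant-free rule set $\R$, then $M$ is a model of $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, $Q$ has a homomorphism to the result of a finite derivation from $\kb{\R',F}$. Extend the morphism along this derivation, using that $M$ satisfies each applied rule, and compose the two maps. For the second, replace the body variables of a rule of $\R$ by distinct new constants. Then apply the first item with the body as $F$ and the head as $Q$.
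\end{proof}

Let $(h_n)_{n\in I}$ be an infinite family of morphisms with a common finite domain. A term $t$ is \emph{fixed} if all $h_n(t)$ are equal, and \emph{moving} if they are pairwise distinct. The family is \emph{homogeneous} if every term of the domain is fixed or moving. Every infinite sequence has a constant or an injective infinite subsequence, so every infinite family has a homogeneous infinite subfamily. The next proof is a cut-and-paste argument of the kind used for rectangles in communication complexity \cite{KN97}.

\begin{lemma}\label{lem:merge}
Let $\R'$ be a set of frontier-clique rules, and let $M$ be a model of $\R'$ that is not dense. Let $D_0\subseteq\dots\subseteq D_k$ be the atom sets of a finite derivation with $\R'$, and let $(h_n)_{n\in I}$ be a homogeneous family of morphisms from $D_k$ to $M$. If two moving terms of $D_i$ are joined by a path of moving terms in the Gaifman graph of $D_k$, then they are joined by such a path in that of $D_i$.
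\end{lemma}

\begin{proof}
By a \emph{component} of $D_i$ we mean a connected component of its Gaifman graph restricted to moving terms. It suffices to show that no step joins two components. Suppose that $D_{i+1}$ is obtained by applying a rule with a homomorphism $\pi$. The terms of the new atoms are images of frontier variables, new nulls, and constants of $\R'$, which are fixed. So if two components are joined, there are frontier variables $u,v$ such that $\pi(u)$ and $\pi(v)$ lie in different components of $D_i$. These variables cannot share a body atom, so they share a head atom.

For $n,n'\in I$, let $h_{n,n'}$ agree with $h_n$ on the component of $\pi(u)$, and with $h_{n'}$ on all other terms of $D_i$. The moving terms of an atom lie in one component, so $h_{n,n'}$ agrees on each atom of $D_i$ with $h_n$ or with $h_{n'}$. Hence $h_{n,n'}\circ\pi$ maps the body to $M$. Since $M$ satisfies the rule, some atom of $M$ contains both $h_n(\pi(u))$ and $h_{n'}(\pi(v))$. These terms range independently over two infinite sets. Taking disjoint infinite subsets shows that $M$ is dense, a contradiction.
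\end{proof}

\begin{proposition}\label{prop:lower}
Let $\R'$ be a normalisation of $\R_H$ that consists of frontier-clique rules. There is a ground factbase $F$ over $\Preds(\R_H)$ such that every finitely universal model of $\kb{\R',F}$ is dense.
\end{proposition}

\begin{proof}
Suppose that every such KB has a finitely universal model that is not dense. By Lemma~\ref{lem:transfer}, all these models satisfy $\R_H$.

Take distinct constants $a,b,o$, and let $D_0=\{A(a),A(b),\Hub(o)\}$. By \eqref{r1}, and since $\R'$ is a normalisation, there is a finite derivation from $\kb{\R',D_0}$ whose result $D$ contains $H[a,b,\bar o,\vec t\,]$ for some terms $\vec t$. Let $t_1,\dots,t_m$ be the terms that replace $z_1,\dots,z_m$.

\smallskip\noindent\emph{Step 1: closing a cycle.}
Let $F_0=\{A(a),\Hub(o)\}$, and let $M_0$ be a finitely universal model of $\kb{\R',F_0}$ that is not dense. We define terms $a_j$ with $A(a_j)\in M_0$, starting from $a_0=a$. Given $a_j$, Lemma~\ref{lem:transfer} provides a morphism $e_j$ from $D$ to $M_0$ with
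\[
e_j(a)=e_j(b)=a_j\quad\text{and}\quad e_j(o)=o.
\]
By \eqref{r2} and \eqref{r3}, there is a term $a_{j+1}$ such that $M_0$ contains $N(a_j,e_j(t_1),a_{j+1})$ and $A(a_{j+1})$. By \eqref{r3} and \eqref{r4}, it contains $K(a_i,a_j)$ for all $i<j$. As $M_0$ is not dense, $a_r=a_{r+\ell}$ for some $r\ge0$ and $\ell\ge1$. The set
\[
Q=\bigcup_{j<r+\ell}\big(e_j(D)\cup\{N(a_j,e_j(t_1),a_{j+1})\}\big)
\]
is a finite subset of $M_0$, so $\kb{\R',F_0}\models Q$. Note that $Q$ includes atoms over the auxiliary predicates of $\R'$.

\smallskip\noindent\emph{Step 2: a factbase with a longer cycle.}
Let $p=\ell+1$. With constants $g_0$, $g_1$ and $c_i$ for $i\in\mathbb Z_p$, let
\[
F_p=\{S(g_0,g_1),\Hub(o)\}\cup\{C(c_i,c_{i+1})\mid i\in\mathbb Z_p\}.
\]
Take distinct new terms $g_n$ for $n\ge2$, and $x_{n,i}$ for $n\ge0$ and $i\in\mathbb Z_p$. Let $U$ consist of $F_p$ and, for all $n,i,i'$, the atoms
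\begin{gather*}
S(g_n,g_{n+1}),\quad O(g_n,c_i,x_{n,i}),\quad E(x_{n,i},x_{n,i+1}),\quad K(x_{n,i},x_{n,i'}),\quad A(x_{n,i}),\\
N(x_{n,i},x_{n,i},x_{n,i}),\quad N(x_{n,i},o,x_{n,i+1}),\quad H[x_{n,i},x_{n,i},\bar o,\bar v]\ \text{ for } v\in\{x_{n,i},o\}.
\end{gather*}
Then $U$ is a model of $\kb{\R_H,F_p}$. Rule \eqref{r1} holds with the witness $\bar o$, by \eqref{eq:split}. For \eqref{r2}, consider an atom of $H$ that contains $x$ and $z_1$. Since predicates are not repeated in $H$, it forces $(x,z_1)$ to be mapped to some $(x_{n,i},v)$ with $v\in\{x_{n,i},o\}$, and the required $N$-atom exists. The other rules hold by inspection.

\smallskip\noindent\emph{Step 3: placing $Q$ on every copy.}
Let $M$ be a finitely universal model of $\kb{\R',F_p}$ that is not dense. By \eqref{r7}, it contains an infinite $S$-walk $\hat g_0,\hat g_1,\dots$ that starts with $g_0,g_1$. By \eqref{r8}--\eqref{r10}, \eqref{r4} and \eqref{r3}, for each $n$ it contains $O(\hat g_n,c_0,y_n)$ and $A(y_n)$ for some term $y_n$. Lemma~\ref{lem:transfer} gives morphisms $q_n$ from $Q$ to $M$ with $q_n(a)=y_n$ and $q_n(o)=o$. Choose a homogeneous subfamily $(q_n)_{n\in I}$ and two distinct indices $n_1,n_2\in I$.

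Collect the atoms over $\Preds(\R_H)$ in $q_{n_1}(Q)\cup q_{n_2}(Q)$, the two atoms $O(\hat g_n,c_0,y_n)$ with $n\in\{n_1,n_2\}$, and the $S$-walk up to the larger index. This finite set is entailed by $\kb{\R',F_p}$, hence by $\kb{\R_H,F_p}$. It therefore has a homomorphism $\varphi$ to $U$. Following the $S$-walk gives $\varphi(\hat g_n)=g_n$, and so $\varphi(y_n)=x_{n,0}$, for $n\in\{n_1,n_2\}$. An $N$-edge of $U$ never changes the first index of a term $x_{n,i}$. Hence, for both values of $n$ and all $j\le r+\ell$,
\begin{equation}\label{eq:copy}
\varphi(q_n(a_j))=x_{n,\,i(n,j)}\quad\text{for some } i(n,j)\in\mathbb Z_p.
\end{equation}
In particular $q_{n_1}(a_j)\ne q_{n_2}(a_j)$, so each of these terms $a_j$ is moving.

\smallskip\noindent\emph{Step 4: every label is the hub.}
Fix $j<r+\ell$. The family $(q_n\circ e_j)_{n\in I}$ of morphisms from $D$ to $M$ is homogeneous, and both $a$ and $b$ are moving in it. They are not connected in $D_0$. In the sequence $a,t_1,\dots,t_m,b$, any two consecutive terms share an atom of $D$. By Lemma~\ref{lem:merge}, some $t_k$ is therefore fixed. Thus $v=\varphi(q_n(e_j(t_k)))$ is the same term for $n=n_1$ and for $n=n_2$.

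In an atom of $U$ with a predicate of $H$, all positions of existential variables hold the same term. Consecutive variables among $z_1,\dots,z_m$ share an atom of $H$, so $\varphi(q_n(e_j(t_1)))=v$ for both values of $n$. By \eqref{eq:copy}, $U$ contains
\[
N(x_{n,\,i(n,j)},\;v,\;x_{n,\,i(n,j+1)})\quad\text{for } n\in\{n_1,n_2\}.
\]
The only label that occurs in two different copies is $o$. Hence $v=o$ and $i(n_1,j+1)=i(n_1,j)+1$.

This holds for every $j<r+\ell$. Since $a_r=a_{r+\ell}$, it follows that $p$ divides $\ell$. This is impossible, as $p=\ell+1$ and $\ell\ge1$.
\end{proof}

Applying Propositions~\ref{prop:upper} and~\ref{prop:lower} to the head of rule~\eqref{eq:star} gives the main result.

\begin{theorem}\label{thm:main}
There is a constant-free BTS, with predicates of arity at most three and with \eqref{eq:star} as its only rule that is not atomic-head, that has the following property. For every normalisation $\R'$ of it into frontier-clique rules, some KB $\kb{\R',F}$ has no finitely universal model of finite treewidth. In particular, no normalisation procedure into atomic-head rules, computable or not, maps every BTS to a BTS.
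\end{theorem}

Since the models in Proposition~\ref{prop:lower} are dense, weakening finite treewidth to bounded degeneracy or to the exclusion of a finite minor would not help. We now turn to the second pattern of Definition~\ref{def:tame}, for which our lower bound is limited to universal-conservative extensions.

\begin{proposition}\label{prop:hole}
Let $H$ be a shape with a hole. There is a BTS, consisting of one rule with head $H$ and of atomic-head rules, none of whose atomic-head universal-conservative extensions is a BTS.
\end{proposition}

\begin{proof}[Sketch]
Universal-conservativity maps a derivation of $H$ onto the variables of $H$. Copying rules let us apply Lemma~\ref{lem:merge} to the preimage of any set of variables. It follows that the last vertex of the hole to appear is created in an atom that also represents its two neighbours on the hole. Copying these two neighbours independently makes the model dense. See Appendix~\ref{app:no}.
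\end{proof}

\begin{theorem}\label{thm:class}
Let $H$ be a shape, and let $\mathcal C_H$ be the class of all BTS in which every head is atomic or equal to $H$.
\begin{enumerate}
\item Every member of $\mathcal C_H$ has an atomic-head universal-conservative extension that is a BTS iff $H$ is tame.
\item Suppose that the graph of $H$ is chordal. Then every member of $\mathcal C_H$ has an atomic-head normalisation that is a BTS iff $H$ has no free path.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:cd} covers tame shapes. Propositions~\ref{prop:upper} and~\ref{prop:lower} cover shapes with a free path, for both items. All other shapes have a hole. They are covered by Proposition~\ref{prop:hole}, and their graphs are not chordal.
\end{proof}

\section{Conclusion}

Of the three classical semantic conditions for decidability, bounded treewidth is the only one that cannot always be preserved when heads are made atomic. A single head with two atoms is enough to prevent it. Results proved for atomic-head BTS therefore do not transfer to all BTS by normalisation alone. The clique decomposition gives a safe translation when heads are tame, and the colour decomposition gives one when only models of finite treewidth are needed.

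Two questions remain open. The first is whether heads with a hole but no free path can be decomposed by normalisations that are not universal-conservative. The second is whether some fixed number of head atoms, possibly two, suffices for all BTS.

\appendix

\section{Proofs of Section~\ref{sec:colour}}\label{app:colour}

To prove Lemma~\ref{lem:skolem}, we describe $U$ by colours and unary functions. This representation is familiar from quantifier elimination on sparse structures \cite{DKT13}.

Fix a rooted tree decomposition of $U$ of finite width $k$. Two terms are \emph{close} if they share a bag. The \emph{top} of a term is the node nearest to the root whose bag contains it. Well-order the terms so that those with a shallower top come first, and let
\[
\up(t)=\{s\mid s\le t\text{ and $s$ is close to $t$}\}.
\]
All of $\up(t)$ lies in the bag at the top of $t$. Hence $\up(t)$ has at most $k+1$ elements, and they are pairwise close.

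Choose greedily, along the order, a colouring $\gamma$ with at most $(k+1)^2$ colours such that $\gamma(t)\ne\gamma(s)$ for all $s\in\up(\up(t))\setminus\{t\}$. Distinct close terms then have distinct colours. For close terms $s$ and $t$, we have $s\le t$ iff $\gamma(s)\in\gamma(\up(t))$. Indeed, if $t<s$, then $\up(t)\subseteq\up(\up(s))\setminus\{s\}$. Let $\chi_0(t)=(\gamma(t),\gamma(\up(t)))$. The $\chi_0$-colours of two close terms thus determine their order. For a $\chi_0$-colour $a$, let $\up_a(t)$ be the unique term of that colour in $\up(t)$, or $t$ if there is none.

A \emph{forest system} consists of a rooted forest on a finite set of variables, a set $T_v$ of terms for each variable $v$, and a function $p_v$ on terms for each non-root $v$. Its \emph{solutions} are the assignments $h$ such that $h(v)\in T_v$ for all $v$, and $h(u)=p_v(h(v))$ whenever $u$ is the parent of $v$.

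\begin{lemma}\label{lem:forest}
Let $\Phi$ be a finite atom set, and let $\sigma$ assign a $\chi_0$-colour to each of its variables. Let $\M$ be the set of homomorphisms from $\Phi$ to $U$ that respect $\sigma$. If $\M\neq\emptyset$, it is the solution set of a forest system in which, for each $v$ with parent $u$, the function $p_v$ is $\up_{\sigma(u)}$ and maps $T_v$ onto $T_u$.
\end{lemma}

\begin{proof}
Fix $h_0\in\M$, and list the variables as $v_1,\dots,v_q$ so that $h_0(v_1)\le\dots\le h_0(v_q)$. Start from the Gaifman graph of $\Phi$ on its variables. For $i=q,\dots,1$, let $Y_i$ be the set of current neighbours of $v_i$ among $v_1,\dots,v_{i-1}$, and add edges to make $Y_i$ a clique.

Throughout this process, every $h\in\M$ maps adjacent variables to close terms. This holds initially. At step $i$, let $y\in Y_i$. We have $h_0(y)\le h_0(v_i)$, and colours determine the order of close terms, so $h(y)\le h(v_i)$. Thus $h(Y_i)\subseteq\up(h(v_i))$, and the new edges also join variables with close images. We have also shown that
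\begin{equation}\label{eq:key}
h(y)=\up_{\sigma(y)}(h(v_i))\quad\text{for all } h\in\M\text{ and }y\in Y_i.
\end{equation}

If $Y_i\ne\emptyset$, let the parent of $v_i$ be the last variable $v_l$ of $Y_i$. Since $Y_i$ was made a clique, $Y_i\subseteq Y_l\cup\{v_l\}$. Let $T_v=\{h(v)\mid h\in\M\}$. By \eqref{eq:key}, the members of $\M$ are solutions and the functions $p_v$ are onto.

Conversely, let $h$ be a solution. We show by induction on $i$ that $h$ agrees on $Y_i\cup\{v_i\}$ with a member of $\M$. Choose $h'\in\M$ with $h'(v_i)=h(v_i)$. If $v_i$ is a root, we are done. Otherwise $h$ and $h'$ also agree on its parent $v_l$. By induction, $h$ agrees on $Y_l\cup\{v_l\}$ with some $h''\in\M$, and $h'$ agrees with $h''$ on this set by \eqref{eq:key}. So $h$ and $h'$ agree on $Y_i$. The variables of an atom whose last variable is $v_i$ lie in $Y_i\cup\{v_i\}$, and the ground atoms of $\Phi$ hold since $\M\ne\emptyset$. Hence $h\in\M$.
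\end{proof}

A \emph{box} in a set of assignments is a subset obtained by restricting each variable separately to some set of terms, called a \emph{side}. A box in the solution set of a forest system is again such a solution set. Let $\G$ be a finite set of unary functions. A \emph{$\G$-equation} has the form $f(v)=f'(v')$, for $f,f'\in\G$ and variables $v,v'$. A member of a box is \emph{$\G$-generic} if every $\G$-equation that it satisfies holds for all members of the box.

\begin{lemma}\label{lem:generic}
For every finite $\G$, the solution set of a forest system is a finite union of boxes that each have a $\G$-generic member.
\end{lemma}

\begin{proof}
By adding a dummy root, reached from the old roots by a constant function, we may assume that the forest is a tree whose root has only one possible value. We use induction on the number $q$ of variables, for all $\G$ at once. If $q=1$, there is at most one solution. Otherwise, let $v$ be a leaf with parent $u$, and let $d=|\G|$.

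Call a non-empty set $X$ of terms \emph{spread} if:
\begin{enumerate}
\item all $t\in X$ satisfy the same equations $f(t)=f'(t)$ with $f,f'\in\G$; and
\item for every set $W$ of at most $dq$ terms, there is a $t\in X$ such that $f(t)\notin W$ for every $f\in\G$ that is not constant on $X$.
\end{enumerate}
Every set of terms can be partitioned into at most $L$ spread sets, where $L$ depends only on $d$ and $q$. The argument is the one used for the sunflower lemma. First split the set so that condition~1 holds. If condition~2 fails for a part $X$ and a set $W$, choose for each $t\in X$ a function $f$ that is not constant on $X$ and has $f(t)\in W$. Split $X$ according to the pair $(f,f(t))$. This gives at most $d^2q$ parts, and on each of them one more function is constant. So the recursion has depth at most $d$.

For each $s\in T_u$, partition $\{t\in T_v\mid p_v(t)=s\}$ into at most $L$ spread sets $X_{s,1},X_{s,2},\dots$. The \emph{profile} of a spread set records the equations of condition~1 and which functions are constant on it. Fix an index $l\le L$ and a profile. Restrict $u$ to the terms $s$ for which $X_{s,l}$ exists and has this profile, and restrict $v$ to the union of these sets $X_{s,l}$. The finitely many boxes obtained in this way cover all solutions, so it suffices to treat one of them.

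For each $f$ that the profile declares constant, let $f^*(s)$ be the value of $f$ on $X_{s,l}$, with arbitrary values for $s$ outside the side of $u$. Let $\G^*$ be $\G$ together with these functions. By induction, the solutions of the restricted system without $v$ are covered by finitely many boxes with $\G^*$-generic members. Take one such box, with generic member $h$, and extend it by the side of $v$ fixed above. Extend $h$ by a value $t\in X_{h(u),l}$ given by condition~2 for
\[
W=\{f'(h(v'))\mid f'\in\G,\ v'\ne v\}.
\]
Consider a $\G$-equation satisfied by the extended assignment. If it does not mention $v$, it holds throughout the extended box because $h$ is generic. If it mentions only $v$, it holds because the profile is fixed. Otherwise it has the form $f(v)=f'(v')$ with $v'\ne v$. Then $f(t)\in W$, so the profile declares $f$ constant. Within the box the equation is thus equivalent to $f^*(u)=f'(v')$, which holds throughout because $h$ is $\G^*$-generic.
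\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:skolem}]
\emph{The functions.} Apply Lemma~\ref{lem:forest} to $B\cup H$, for each colour assignment realised by a homomorphism. Let $\F_0$ contain the identity and all functions $\up_a$. For each of the finitely many resulting forest systems, also put in $\F_0$:
\begin{itemize}
\item for each root $v$, a constant function with value in $T_v$;
\item for each $v$ with parent $u$, a right inverse $T_u\to T_v$ of $p_v$, extended by the identity outside $T_u$.
\end{itemize}
Let $\F$ be the set of compositions of $n+m$ functions from $\F_0$.

Every match $\vec s$ has a witness whose entries have the form $f(s_j)$ with $f\in\F$. To see this, extend the match to a homomorphism from $B\cup H$, and consider the forest system for its colours. Keep the values of the body variables and of their ancestors. Redefine all other values from the top down, using the constant functions and right inverses. The result is again a solution. Each of its values is reached from some $s_j$ by at most $n+m$ functions of $\F_0$.

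\smallskip\noindent\emph{The decomposition.} Add the values of the constant functions to all bags. Now $t$ and $f(t)$ share a bag for all $t$ and all $f\in\F_0$. Replace each bag $\beta$ by $\{f(t)\mid f\in\F_0,\ t\in\beta\}$. The nodes that now contain a term $r$ are those of its old subtree and of the subtrees of its preimages, and each of the latter meets the former. So we again have a tree decomposition of finite width, with larger bags. Performing this replacement $n+m$ times proves item~1.

\smallskip\noindent\emph{The colours.} Let $\G$ consist of $\F$ and all functions $\up_a\circ f$ with $f\in\F$. The \emph{type} of a term $t$ records, for each atom of $H$ and each assignment of functions $g\in\G$ to its variables, whether substituting the terms $g(t)$ gives an atom of $U$. There are finitely many types. Split the matches of $B$ by the $\chi_0$-colours and the types of their entries. By Lemma~\ref{lem:forest}, each non-empty part is the solution set of a forest system. By Lemma~\ref{lem:generic}, the matches are therefore covered by finitely many boxes, each of which has a $\G$-generic member and fixes the type of every coordinate.

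Take one such box, with generic member $\vec s$, and choose a witness $(f_1(s_{j_1}),\dots,f_m(s_{j_m}))$ for $\vec s$. We claim that the same functions and indices give a witness for every $\vec s\,'$ in the box. Ground atoms of $H$ need no argument, so let $\alpha\in H$ contain a variable. The value of each variable of $\alpha$ has the form $f(s_j)$ with $f\in\F$, where $f$ is the identity for frontier variables. These values are pairwise close. If $\tilde f(s_l)$ is the largest of them, then each of them satisfies an equation $f(s_j)=g(s_l)$ with $g=\up_a\circ\tilde f\in\G$. By genericity, these equations also hold for $\vec s\,'$. Since $s_l$ and $s'_l$ have the same type, $\alpha$ holds for $\vec s\,'$ as well.

Finally, let $\chi(t)$ record which sides of the finitely many boxes contain $t$. All matches with a given tuple of colours lie in a common box, which proves item~2.
\end{proof}

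\section{Proofs of Section~\ref{sec:no}}\label{app:no}

\subsection{Proof of Proposition~\ref{prop:upper}}

Consider a fair Datalog-first restricted derivation from $\kb{\R_H,F}$, where $F$ is arbitrary and has $n$ terms. Call these terms \emph{old}. No rule produces $C$-atoms or $\Hub$-atoms. Each rule is applied at most once for each image of its frontier.

\smallskip\noindent\emph{Claim 1. Rule \eqref{r1} is never applied with the same value for $x$ and $y$.}

When \eqref{r1} is applied, the Datalog rules are satisfied. So $A(s)$ and $\Hub(\vec w)$ have already produced $H[s,s,\vec w,\bar s]$, by \eqref{r5} and \eqref{r6}.

\smallskip\noindent\emph{Claim 2. Rule \eqref{r2} is only applied with old values for $x$ and $z_1$.}

Consider the first application that violates the claim, with homomorphism $\pi$. Extend $\pi$ by $\pi(y)=\pi(x)$, so that it is a homomorphism from $H$. Let $\alpha_0,\dots,\alpha_m$ be atoms of $H$ that contain the successive edges of the free path. The atom $\pi(\alpha_0)$ is not in $F$. It was not produced by \eqref{r6}, for then an atom $N(\pi(x),\pi(z_1),\cdot)$ would already exist. So it was produced by an application of \eqref{r1}, with values $s$ and $t$ for $x$ and $y$. Hence $\pi(x)=s$, and $\pi(z_1)$ is a null of that application.

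Only \eqref{r2} has predicates of $H$ in its body, and its earlier applications had old frontier values. So the nulls of this application of \eqref{r1} occur so far only in its output. The atom $\pi(\alpha_1)$ contains $\pi(z_1)$, so it belongs to this output, and it is the copy of $\alpha_1$ because predicates are not repeated. Continuing along the path, $\pi(\alpha_m)$ is the copy of $\alpha_m$, so $\pi(y)=t$. Thus $s=t$, contrary to Claim~1.

\smallskip
Let $Z$ consist of the old terms, the nulls of \eqref{r2}, and the nulls created by \eqref{r8} with an old value of $g$. Then $|Z|\le n+2n^2$. For each null $g$ of \eqref{r7}, the \emph{block} of $g$ consists of $g$ and the at most $n$ nulls created for it by \eqref{r8}. We call $Z$ and the blocks \emph{parts}. They partition all terms other than the nulls of \eqref{r1}. By Claim~2, the nulls of each application of \eqref{r1} occur only in its output. An induction on the derivation gives the following invariants.
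\begin{itemize}
\item In $O(g,u,x)$, the term $u$ is old, and $g$ and $x$ lie in the same part.
\item In $E(x,x')$, $K(x,x')$ and $N(x,v,x')$, the terms $x$ and $x'$ lie in the same part. The label $v$ is old or equal to $x$.
\item Within a block, each $E$-atom comes from \eqref{r9}, each $N$-atom comes from \eqref{r5} or \eqref{r10}, and $K(x,x')$ implies that there is a possibly empty $E$-walk from $x$ to $x'$.
\end{itemize}

\noindent\emph{Claim 3. Rule \eqref{r1} is never applied with both values $s,t$ of $x,y$ outside $Z$.}

Suppose that $A(s)$ holds for a term $s$ in a block, and that the Datalog rules are satisfied. The atom $A(s)$ was first derived from an atom $N(s',h,s)$. This atom came from \eqref{r10}, since \eqref{r5} would have required $A(s)$. So $\Hub(h)\in F$, and $E(s',s)$ and $K(s,s')$ hold. Therefore $s$ lies on a non-empty closed $E$-walk. Let $s''$ be its successor on this walk. Rules \eqref{r9} and \eqref{r4} give $K(s'',s)$. Then \eqref{r10} gives $N(s,h',s'')$ for \emph{every} $h'$ with $\Hub(h')\in F$.

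The same holds for $t$. By \eqref{r6}, both $H[s,s,\vec w,\bar h]$ and $H[t,t,\vec w,\bar h]$ are present for every tuple $\vec w$ of hubs. By \eqref{eq:split}, rule \eqref{r1} is already satisfied for $s$ and $t$.

\smallskip
Now delete $Z$ from the Gaifman graph of the result. The atoms produced by \eqref{r7} arrange the blocks along disjoint paths. By Claim~3, the nulls of an application of \eqref{r1} are adjacent only to each other and to at most one further term. Every other edge lies within a block. Take one bag for each pair of consecutive blocks, attach one bag for each application of \eqref{r1}, and join the resulting trees. Adding $Z$ to all bags, and as a bag of its own, gives a tree decomposition of width at most $|Z|+2(n+1)+|\vec z|$.\qed

\subsection{Proof of Proposition~\ref{prop:hole}}

Let $H[\vec x,\vec z]$ be a shape with a hole, where $\vec x$ is its frontier. Take new predicates $G,S,V,W,O$, and a new predicate $P'$ for each $P\in\Preds(H)\cup\{G\}$. Let $\R$ consist of \eqref{r7} and
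\begin{align}
G(\vec x)&\to\exists\vec z.\,H[\vec x,\vec z] \label{h1}\\
S(g,g')\wedge V(u)&\to\exists x.\,O(g,u,x) \label{h2}\\
S(g,g')\wedge W(u)&\to O(g,u,u) \label{h3}\\
P'(u_1,\dots,u_k)\wedge\textstyle\bigwedge_{i\le k}O(g,u_i,y_i)&\to P(y_1,\dots,y_k) \label{h4}
\end{align}
with one rule \eqref{h4} for each such $P$.

The set $\R$ is a BTS. In a fair restricted derivation, let $Z$ consist of the old terms and the nulls created by \eqref{h2} for old values of $g$. Define blocks as above, with \eqref{h2} in place of \eqref{r8}. Each atom produced by \eqref{h2}--\eqref{h4} has its terms in $Z$ and at most one block. No body uses a predicate of $H$, so each application of \eqref{h1} attaches its nulls to $Z$ and at most one block. The tree decomposition is built as before.

Suppose that $\R'$ is an atomic-head universal-conservative extension of $\R$ and a BTS. Regard the variables of $H$ as distinct constants, and let $F=\{G(\vec x)\}\cup H$. This ground set is a model of $\R$, hence a universal model of $\kb{\R,F}$. It extends to a universal model $F^+$ of $\kb{\R',F}$ with the same terms. Each atom of $F^+$ is ground and entailed. By Lemma~\ref{lem:transfer}, every morphism from $F$ to a model of $\R'$ is therefore also a morphism from $F^+$.

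\smallskip\noindent\emph{Claim 1. For each set $Y$ of terms of $F$, there is a homogeneous family of morphisms from $F^+$ to a model of $\R'$ that is not dense, whose moving terms are exactly those of $Y$.}

Let $F_Y$ contain $S(g_0,g_1)$, the atom $P'(\vec u)$ for each $P(\vec u)\in F$, the atom $V(u)$ for each $u\in Y$, and the atom $W(u)$ for each other term $u$ of $F$. Let $M$ be a universal model of $\kb{\R',F_Y}$ of finite treewidth. It satisfies $\R$. So it contains an $S$-walk $\hat g_0,\hat g_1,\dots$ from $g_0$, and atoms $O(\hat g_n,u,h_n(u))$ for all $n$ and all terms $u$ of $F$, where we choose $h_n(u)=u$ for $u\notin Y$. By \eqref{h4}, each $h_n$ is a morphism from $F$ to $M$. The restriction of $M$ to $\Preds(\R)$ maps homomorphically to the result of a fair restricted derivation from $\kb{\R,F_Y}$. There, each $u\in Y$ has a different null at each position of the $S$-path. Hence the terms $h_n(u)$ are pairwise distinct.

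\smallskip\noindent\emph{Claim 2. Distinct terms that are not adjacent in $F$ are not adjacent in $F^+$.}

For two such terms $u,u'$, apply Claim~1 to $Y=\{u,u'\}$. For all $n,n'$, the map that sends $u$ to $h_n(u)$ and agrees with $h_{n'}$ elsewhere is a morphism from $F$, hence from $F^+$. An atom of $F^+$ containing $u$ and $u'$ would thus make the model dense.

\smallskip
Take a finite derivation $D_0\subseteq\dots\subseteq D_k$ from $\kb{\R',\{G(\vec x)\}}$ whose result contains $H[\vec x,\vec t\,]$ for some $\vec t$. Let $t_v$ be the term that stands for the variable $v$ in this copy of $H$, so that $t_v=v$ for $v\in\vec x$. There is a homomorphism $e$ from $D_k$ to $F^+$. Since $F^+$ has exactly one atom for each predicate of $H$, we have $e(t_v)=v$.

For each vertex $v$ of the hole, let $C_v$ be the connected component of $t_v$ in the Gaifman graph of $D_k$ restricted to $e^{-1}(v)$. Let $i_v$ be the least index such that $D_{i_v}$ contains a term of $C_v$, and let $b_v$ be such a term. Choose $v$ on the hole for which $i=i_v$ is largest. The hole contains an existential variable, and $e$ maps the terms of $D_0$ to $\vec x$, so $i>0$. As heads are atomic, $D_i=D_{i-1}\cup\{\alpha\}$ for a single atom $\alpha$.

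Let $u$ be a neighbour of $v$ on the hole. The terms $b_u$ and $b_v$ both occur in $D_i$. In $D_k$, they are joined through $t_u$ and $t_v$ by a path within $e^{-1}(\{u,v\})$. Compose $e$ with the family of Claim~1 for $Y=\{u,v\}$. By Lemma~\ref{lem:merge}, such a path already exists in $D_i$. Follow it from $b_v$ to its first term in $e^{-1}(u)$. The preceding term belongs to $C_v$, so $\alpha$ is the only atom of $D_i$ that contains it. Therefore $\alpha$ contains a term of $e^{-1}(u)$.

This applies to both neighbours of $v$ on the hole, so both occur in $e(\alpha)\in F^+$. They are distinct and not adjacent in $F$, which contradicts Claim~2.\qed

\end{document}
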